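# A SHORT PROOF OF THE ROBUST ERROR BOUND FOR PROJECTOR-SPLITTING INTEGRATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieri, Lubich, and Walach proved an $O(\delta+\varepsilon+h)$ error bound for the Lie–Trotter and Strang projector-splitting integrators, with constants independent of the singular values. Here $\delta$ is the initial error, $h$ is the stepsize, and the vector field is bounded, Lipschitz continuous, and tangent to the low-rank manifold up to $\varepsilon$. We prove this theorem under the same assumptions by the classical convergence argument for Euler's method. The three signed projections of a step add up to the tangent space projection at the result of the first substep, and it suffices to compare all values of the vector field with its value there. No exactness property, auxiliary low-rank solution, or derivative of a flow is needed. In the matrix case the resulting coefficients of $\delta$ and $\varepsilon$ are sharp. The corresponding theorem for tensor trains follows without induction on the order of the tensor.

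**Key words.** dynamical low-rank approximation, projector splitting, small singular values, tensor train

**AMS subject classifications.** 15A18, 65L05, 65L70

## 1. Introduction

This paper concerns the error analysis of time integrators for dynamical low-rank approximation. In this approach, due to Koch and Lubich [8], the solution $A(t)\in\mathbb C^{m\times n}$ of

$$\dot A(t)=F(t,A(t)),\qquad A(t_0)=A_0,\qquad t_0\le t\le T, \tag{1.1}$$

is approximated on the manifold $\mathcal M_r$ of rank-$r$ matrices by solving $\dot Y=P(Y)F(t,Y)$. Here $P(Y)$ projects orthogonally onto the tangent space $\mathcal T_Y\mathcal M_r$. If $Y=USV^*$, where $U$ and $V$ have $r$ orthonormal columns and $S$ is invertible, then [8]

$$P(Y)Z=ZVV^*-UU^*ZVV^*+UU^*Z=Z-(I-UU^*)Z(I-VV^*). \tag{1.2}$$

The integrator of Lubich and Oseledets [9] treats the three terms of the middle expression one after the other. It was extended to tensor trains in [10].

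The usual error estimates for splitting methods involve Lipschitz constants of $P$, which blow up as the smallest nonzero singular value of $Y$ tends to zero. Kieri, Lubich, and Walach [7, Theorem 2.1] proved a first order bound that is free of this defect, for bounded and Lipschitz continuous $F$ with a small normal component. Later robust error bounds, such as those in [1, 2], build on their work. Their proof constructs an auxiliary rank-$r$ solution with a specially chosen initial value. It expands each substep by the Gröbner–Alekseev formula, computes directional derivatives of the split flows, and moves the perturbations out of the composed flows. It then applies the exactness theorem of [9] and propagates the local errors along exact solutions.

Two later lines of work treat related schemes in which all substeps use one common increment. Zhang and Hu [13], who aim at higher order, combine a quantitative form of exactness with the construction of a rank-$r$ comparison matrix. They measure the normal component in the spectral norm, and their bound contains a factor $\sqrt{\min(m,n)}$ and requires a rank-dependent stepsize restriction. Closer to the present paper, Kazashi, Nobile, and Vidličková [5] give a discrete variational formulation in the tangent space at the intermediate point formed from one new and one old basis, and deduce stability for random parabolic equations. Kazashi, Nobile, and Zoccolan [6, sections 3.2 and 5] use the projection at this point to obtain error bounds independent of the smallest singular value for a scheme of Euler–Maruyama type.

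The use of the intermediate point is thus due to [5, 6]. We show that it also gives the full theorem of [7], where each substep is a differential equation with its own trajectory. The other ingredient is to freeze the argument of $F$ during a step, a routine device that is used, for example, in [1, section 3.2].

In section 2 we prove the matrix theorem from one identity and four distance estimates. The only fact about low-rank matrices that enters is (1.2). In section 3 we prove the tensor-train theorem [7, Theorem 3.1] under the analogous assumptions, using one intermediate point for each unfolding. Both proofs allow the rank to drop during the computation. Section 4 gives an example that attains the coefficients of $\delta$ and $\varepsilon$ in the matrix bound.

As in [7], the bounds depend on the Lipschitz constant of $F$ and say little about stiff problems. They are of first order also for the Strang scheme, for which a robust second order bound fails in general [12]. We neither use nor reprove the exactness theorem and its perturbed form in [7, section 2.6.1], whose hypothesis gives tangency only along one given curve.

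## 2. The matrix case

We recall the integrator, state the error bound, and then prove it. Throughout, $\|\cdot\|$ is the Frobenius norm and $t_k=t_0+kh$.

### 2.1. The algorithm

Let $Y_0=U_0S_0V_0^*$, where $U_0$ and $V_0$ have $r$ orthonormal columns. A Lie–Trotter step [9], [7, section 2.2] consists of three initial value problems on $[t_0,t_1]$.

1. Integrate $\dot K=F(t,KV_0^*)V_0$ from $K(t_0)=U_0S_0$, and factorize $K(t_1)=U_1\widehat S_1$.
2. Integrate $\dot S=-U_1^*F(t,U_1SV_0^*)V_0$ from $S(t_0)=\widehat S_1$.
3. Integrate $\dot\Lambda=F(t,U_1\Lambda^*)^*U_1$ from $\Lambda(t_0)=V_0S(t_1)^*$, and factorize $\Lambda(t_1)=V_1S_1^*$.

Here $U_1$ and $V_1$ have $r$ orthonormal columns, and the result is $Y_1=U_1S_1V_1^*$. The $r\times r$ factors may be singular, and any choice of the factorizations is allowed.

The adjoint step takes the substeps in reverse order. In other words, it applies the above algorithm to $Y_0^*=V_0S_0^*U_0^*$ with the vector field $Z\mapsto F(t,Z^*)^*$ and returns the conjugate transpose of the result. A Strang step is a Lie–Trotter step over $[t_0,t_0+h/2]$ followed by an adjoint step over $[t_0+h/2,t_1]$.

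### 2.2. The substeps as a chain of curves

Put $X_1=KV_0^*$, $X_2=U_1SV_0^*$, $X_3=U_1\Lambda^*$, and

$$\Pi_1Z=ZV_0V_0^*,\qquad \Pi_2Z=-U_1U_1^*ZV_0V_0^*,\qquad \Pi_3Z=U_1U_1^*Z .$$

These linear maps do not depend on $t$ and have norm at most $1$. The algorithm then reads

$$\dot X_j=\Pi_jF(t,X_j),\qquad X_1(t_0)=Y_0,\quad X_{j+1}(t_0)=X_j(t_1), \tag{2.1}$$

and the last curve ends at $Y_1$. We write $\Pi=\sum_j\Pi_j$.

### 2.3. The error bound

Let $F$ be continuous. For all $t\in[t_0,T]$ we assume

$$\|F(t,Y)-F(t,\widetilde Y)\|\le L\|Y-\widetilde Y\|,\qquad \|F(t,Y)\|\le B\qquad (Y,\widetilde Y\in\mathbb C^{m\times n}), \tag{2.2}$$

$$\|(I-P(Y))F(t,Y)\|\le\varepsilon\qquad (Y\in\mathcal M_r). \tag{2.3}$$

In [7], condition (2.3) is stated in the equivalent form $F=M+R$ with $M(t,Y)\in\mathcal T_Y\mathcal M_r$ and $\|R(t,Y)\|\le\varepsilon$. We set $\varphi(\tau)=\int_0^\tau e^{Ls}\,ds$, which equals $(e^{L\tau}-1)/L$ if $L>0$.

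**Theorem 2.1.** *Assume* (2.2) *and* (2.3), *and let $Y_0\in\mathcal M_r$ with $\|Y_0-A_0\|\le\delta$. For every $h>0$, the Lie–Trotter and Strang approximations satisfy*

$$\|Y_k-A(t_k)\|\le c_0\delta+c_1\varepsilon+c_2h\qquad\text{for } t_k\le T,$$

*where*

$$c_0=e^{L(T-t_0)},\qquad c_1=\varphi(T-t_0),\qquad c_2=4BL\,\varphi(T-t_0).$$

This is [7, Theorem 2.1] with smaller constants. The factors $1$ and $4$ in $c_1$ and $c_2$ replace $4+3e^{Lh_0}$ and $9+4e^{Lh_0}$, where $h_0$ is an upper bound for $h$.

### 2.4. Proof of Theorem 2.1

Singular values enter an estimate when tangent projections at two different points are compared. We avoid this by using (2.3) at just one point per step, namely

$$W=X_1(t_1)=X_2(t_0)=U_1\widehat S_1V_0^* .$$

**Lemma 2.2.** *Assume* (2.2) *and* (2.3). *Let $A$ be any solution of $\dot A=F(t,A)$, let $Y_1$ result from a Lie–Trotter or adjoint step starting at $Y_0=U_0S_0V_0^*$, and put $e_k=\|Y_k-A(t_k)\|$. Then*

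$$e_1\le(1+hL)\,e_0+h(\varepsilon+4BLh). \tag{2.4}$$

*Proof.* Conjugate transposition preserves the norm and the assumptions, so it suffices to treat the Lie–Trotter step.

If $\widehat S_1$ is invertible, then $\Pi=P(W)$ by (1.2), and (2.3) gives

$$\|(I-\Pi)F(t,W)\|\le\varepsilon. \tag{2.5}$$

If $\widehat S_1$ is singular, then $W_\theta=U_1(\widehat S_1+\theta I)V_0^*$ has rank $r$ for all small $\theta>0$, and $P(W_\theta)=\Pi$. Applying (2.3) at $W_\theta$ and letting $\theta\to0$ again gives (2.5).

By (2.1), the increments of the curves $X_j$ add up to $Y_1-Y_0$. We subtract the increment of $A$ and insert $F(t,W)$:

$$
\begin{aligned}
Y_1-A(t_1)=Y_0-A(t_0)+\int_{t_0}^{t_1}\Big[&\sum_j\Pi_j\big(F(t,X_j(t))-F(t,W)\big)\\
&+\big(F(t,W)-F(t,A(t))\big)-(I-\Pi)F(t,W)\Big]\,dt .
\end{aligned}
\tag{2.6}
$$

The curves $X_1,X_2,X_3$, and $A$ have speed at most $B$. With $s=t-t_0$ we therefore have

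$$
\begin{aligned}
\|X_1(t)-W\|&\le B(h-s), &\qquad \|X_2(t)-W\|&\le Bs,\\
\|X_3(t)-W\|&\le B(h+s), & \|A(t)-W\|&\le e_0+B(h+s),
\end{aligned}
\tag{2.7}
$$

where the last estimate passes through $A(t_0)$ and $Y_0$. By (2.2), (2.5), and (2.7), the integrand in (2.6) has norm at most $Le_0+BL(3h+2s)+\varepsilon$. Integration over $0\le s\le h$ yields (2.4). ∎

*Proof of Theorem 2.1.* As for Euler's method (see, e.g., [3]), we iterate (2.4) and use $1+hL\le e^{hL}$:

$$e_k\le e^{Lkh}\delta+(\varepsilon+4BLh)\,h\sum_{j=0}^{k-1}e^{Ljh}\le e^{Lkh}\delta+(\varepsilon+4BLh)\,\varphi(kh). \tag{2.8}$$

This proves the bound for the Lie–Trotter scheme. For the Strang scheme, apply the lemma to $2k$ steps of length $h/2$. The result is the same bound with $2BLh$ in place of $4BLh$. ∎

### 2.5. Variants

Three extensions discussed in [7] can be read off from this proof. We state them for the Lie–Trotter scheme; the Strang scheme is again handled by half-steps.

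**2.5.1. Local assumptions.** Suppose that (2.2) and (2.3) hold only for matrices at distance less than $\rho$ from the set $A([t_0,T])$. The theorem remains valid if

$$c_0\delta+c_1\varepsilon+c_2h+3Bh<\rho.$$

Indeed, suppose that (2.8) holds at $t_k$. The next chain of curves starts within $e_k$ of $A(t_k)$, runs for a total time $3h$, and has speed at most $B$ while it is in the neighborhood. Since $e_k+3Bh<\rho$, it cannot leave the neighborhood. Hence the proof of Lemma 2.2 applies and gives (2.8) at $t_{k+1}$.

**2.5.2. A one-sided Lipschitz constant.** Suppose in addition that

$$\operatorname{Re}\langle F(t,Y)-F(t,\widetilde Y),Y-\widetilde Y\rangle\le\ell\|Y-\widetilde Y\|^2\qquad\text{for all } t,Y,\widetilde Y.$$

The distance between two exact solutions is then multiplied by at most $e^{\ell h}$ in a step. Applying Lemma 2.2 to the exact solution through $(t_k,Y_k)$ gives $e_{k+1}\le e^{\ell h}e_k+h(\varepsilon+4BLh)$. Thus the first inequality in (2.8) holds with $\ell$ in place of $L$ in the exponentials.

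**2.5.3. Inexact substeps.** Suppose that each of $K(t_1)$, $S(t_1)$, and $\Lambda(t_1)$ is computed with an error of at most $h\eta$. Define $W=U_1\widehat S_1V_0^*$ by the computed factors, so that (2.5) still holds. The chain (2.1) now has a jump of size at most $h\eta$ at the end of each curve. This adds a term of norm at most $3h\eta$ to (2.6), and it adds $h\eta$ to the bounds for $X_1$, $X_3$, and $A$ in (2.7). The theorem therefore holds with $\varepsilon+3(1+hL)\eta$ in place of $\varepsilon$.

## 3. The tensor-train case

We now consider (1.1) in $\mathbb C^{n_1\times\cdots\times n_d}$ with $d\ge2$. Here $I-\Pi$ splits into $d-1$ orthogonal parts, and we estimate each part at its own intermediate point.

### 3.1. The sweep and its projections

Let $Z^{\langle i\rangle}$ be the unfolding of a tensor $Z$ whose rows are labeled by the first $i$ indices. The tensors with $\operatorname{rank}Z^{\langle i\rangle}=r_i$ for $1\le i<d$ form a manifold $\mathcal N_{\mathbf r}$ [4], which we assume to be nonempty. Each of them can be written as [11]

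$$Z(l_1,\dots,l_d)=C_1(l_1)\cdots C_d(l_d),\qquad C_i(l)\in\mathbb C^{r_{i-1}\times r_i},\quad r_0=r_d=1,$$

abbreviated $Z=C_1\cdots C_d$. Conversely, the $i$th unfolding of any such product has rank at most $r_i$.

A core $C$ is left-orthonormal if $\sum_lC(l)^*C(l)=I$ and right-orthonormal if $\sum_lC(l)C(l)^*=I$. For left-orthonormal cores $U_1,\dots,U_i$, let $U_{\le i}$ be the matrix with rows $U_1(l_1)\cdots U_i(l_i)$. For right-orthonormal cores $V_{i+1},\dots,V_d$, let $V_{\ge i+1}^*$ be the matrix with columns $V_{i+1}(l_{i+1})\cdots V_d(l_d)$. Both $U_{\le i}$ and $V_{\ge i+1}$ have $r_i$ orthonormal columns. They define orthogonal projections by

$$(P_{\le i}Z)^{\langle i\rangle}=U_{\le i}U_{\le i}^*Z^{\langle i\rangle},\qquad (P_{\ge i+1}Z)^{\langle i\rangle}=Z^{\langle i\rangle}V_{\ge i+1}V_{\ge i+1}^*,$$

and we put $P_{\le0}=P_{\ge d+1}=I$. For $i<j$, the projections $P_{\le i}$ and $P_{\ge j}$ act on disjoint sets of indices and commute.

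The Lie–Trotter step of [10] first brings $Y_0$ into the form $C_1V_2\cdots V_d$ with right-orthonormal $V_i$, using QR factorizations. It then performs the following substeps for $i=1,\dots,d$. Each runs over $[t_0,t_1]$ and starts from the result of the preceding one.

1. Integrate $\dot X=P_{\le i-1}P_{\ge i+1}F(t,X)$. This changes only the core $C_i$ in $X=U_1\cdots U_{i-1}C_iV_{i+1}\cdots V_d$. For $i=d$ the result is $Y_1$.
2. If $i<d$, factorize the new core as $C_i(l)=U_i(l)S_i$ with left-orthonormal $U_i$, so that the current tensor is
$$W_i=U_1\cdots U_i\,S_i\,V_{i+1}\cdots V_d .$$
Integrate $\dot X=-P_{\le i}P_{\ge i+1}F(t,X)$ from $W_i$. This changes only the $r_i\times r_i$ middle factor, whose final value is multiplied into $V_{i+1}$ to give $C_{i+1}$.

The adjoint step is the same sweep with the order of the $d$ indices reversed. The Strang step is composed from two half-steps as before.

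The sweep is a chain of the form (2.1) with $2d-1$ curves, where

$$\Pi_{2i-1}=P_{\le i-1}P_{\ge i+1},\qquad \Pi_{2i}=-P_{\le i}P_{\ge i+1},\qquad W_i=X_{2i-1}(t_1).$$

The range of $P_{\le i}$ consists of the tensors $U_1(l_1)\cdots U_i(l_i)\,z(l_{i+1},\dots,l_d)$ with arbitrary $\mathbb C^{r_i}$-valued $z$, so these ranges decrease with $i$. The differences $P_{\le i-1}-P_{\le i}$, $1\le i<d$, are therefore orthogonal projections with mutually orthogonal ranges, and their sum is $I-P_{\le d-1}$. Since

$$\Pi=\sum_j\Pi_j=\sum_{i=1}^{d-1}(P_{\le i-1}-P_{\le i})P_{\ge i+1}+P_{\le d-1},$$

we obtain

$$I-\Pi=\sum_{i=1}^{d-1}N_i,\qquad N_i=(P_{\le i-1}-P_{\le i})(I-P_{\ge i+1}). \tag{3.1}$$

The maps $N_i$ have norm at most $1$ and mutually orthogonal ranges. This use of nested projections is familiar from the error analysis of the TT-SVD [11].

### 3.2. The error bound

**Theorem 3.1.** *Let $F$ be continuous and satisfy* (2.2) *on $\mathbb C^{n_1\times\cdots\times n_d}$. Assume that $F(t,Y)$ has distance at most $\varepsilon$ from $\mathcal T_Y\mathcal N_{\mathbf r}$ for all $Y\in\mathcal N_{\mathbf r}$ and $t\in[t_0,T]$. Let $Y_0\in\mathcal N_{\mathbf r}$ with $\|Y_0-A_0\|\le\delta$. For every $h>0$, the Lie–Trotter and Strang approximations satisfy*

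$$\|Y_k-A(t_k)\|\le e^{L(T-t_0)}\delta+\varphi(T-t_0)\big(\sqrt{d-1}\,\varepsilon+3d^2BLh\big)\qquad\text{for } t_k\le T.$$

The following lemma takes the place of (2.5).

**Lemma 3.2.** *Under these assumptions, every Lie–Trotter sweep satisfies $\|N_iF(t,W_i)\|\le\varepsilon$ for $1\le i<d$.*

*Proof.* Since $N_i=P_{\le i-1}(I-P_{\le i})(I-P_{\ge i+1})$, it suffices to show that

$$\|(I-P_{\le i})(I-P_{\ge i+1})F(t,W_i)\|\le\varepsilon. \tag{3.2}$$

The $i$th unfolding is a linear isometry that maps $\mathcal N_{\mathbf r}$ into $\mathcal M_{r_i}$, and hence maps tangent vectors to tangent vectors. With the matrix projection $P$ of (1.2), it follows that

$$\big\|\big(I-P(Y^{\langle i\rangle})\big)F(t,Y)^{\langle i\rangle}\big\|\le\varepsilon\qquad(Y\in\mathcal N_{\mathbf r}). \tag{3.3}$$

If $W_i\in\mathcal N_{\mathbf r}$, then (3.3) at $Y=W_i$ is (3.2), because $W_i^{\langle i\rangle}=U_{\le i}S_iV_{\ge i+1}^*$.

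Otherwise, fix any $G=G_1\cdots G_d\in\mathcal N_{\mathbf r}$, and for real $\theta$ put

$$W(\theta)=(U_1+\theta G_1)\cdots(U_i+\theta G_i)\,(S_i+\theta I)\,(V_{i+1}+\theta G_{i+1})\cdots(V_d+\theta G_d).$$

This is a polynomial in $\theta$ with $W(0)=W_i$ and leading coefficient $G$. For each $j$, some $r_j\times r_j$ minor of $W(\theta)^{\langle j\rangle}$ is therefore a nonzero polynomial. Hence $W(\theta)\in\mathcal N_{\mathbf r}$ for all small $\theta>0$.

The $i$th unfolding of $W(\theta)$ has the form $U(\theta)(S_i+\theta I)V(\theta)^*$, where $U(\theta)\to U_{\le i}$ and $V(\theta)\to V_{\ge i+1}$ as $\theta\to0$. These limits have full column rank, so the orthogonal projections onto the ranges of $U(\theta)$ and $V(\theta)$ converge to $U_{\le i}U_{\le i}^*$ and $V_{\ge i+1}V_{\ge i+1}^*$. Taking $Y=W(\theta)$ in (3.3) and letting $\theta\to0$ gives (3.2). ∎

*Proof of Theorem 3.1.* The identity (2.6) holds for a chain of any length and for any choice of $W$. We use it with $W=Y_0$. With $s=t-t_0$, the speed bound gives

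$$\|X_j(t)-Y_0\|\le B\big((j-1)h+s\big),\qquad \|A(t)-Y_0\|\le e_0+Bs .$$

In particular, $\|W_i-Y_0\|\le(2i-1)Bh$. By (3.1), Lemma 3.2, and the orthogonality of the ranges of the $N_i$,

$$\|(I-\Pi)F(t,Y_0)\|\le\Big\|\sum_{i=1}^{d-1}N_iF(t,W_i)\Big\|+L\sum_{i=1}^{d-1}\|W_i-Y_0\|\le\sqrt{d-1}\,\varepsilon+(d-1)^2BLh .$$

Insert these bounds into (2.6) and integrate. The coefficient of $BLh^2$ is

$$\tfrac12(2d-1)^2+\tfrac12+(d-1)^2=3d^2-4d+2\le3d^2,$$

so that

$$e_1\le(1+hL)\,e_0+h\big(\sqrt{d-1}\,\varepsilon+3d^2BLh\big).$$

Reversing the order of the indices preserves the assumptions, with the rank vector reversed. The same inequality thus holds for the adjoint step. Iterating as in (2.8), with half-steps for the Strang scheme, proves the theorem. ∎

## 4. An example

We finish by showing that $c_0$ and $c_1$ in Theorem 2.1 cannot be replaced by smaller functions of $L$ and $T-t_0$. Let $m=n=2$, $r=1$, $t_0=0$, $E_1=\operatorname{diag}(1,0)$, and $E_2=\operatorname{diag}(0,1)$. Take

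$$F(t,Y)=L\,\pi(Y)+\varepsilon E_2,\qquad Y_0=E_1,\qquad A_0=E_1+\delta E_2,$$

where $\pi$ is the nearest-point projection onto the closed ball about $0$ of radius $\rho>e^{LT}(1+\delta)+\varphi(T)\varepsilon$.

The map $\pi$ has Lipschitz constant $1$, so (2.2) holds with $B=L\rho+\varepsilon$. Since $\pi(Y)$ is a multiple of $Y$, it is tangent to $\mathcal M_1$ at every $Y\in\mathcal M_1$, and (2.3) holds as well. The exact solution stays in the ball and equals

$$A(t)=e^{Lt}E_1+\big(e^{Lt}\delta+\varphi(t)\varepsilon\big)E_2 .$$

All maps $\Pi_j$ annihilate $E_2$, and the three substeps multiply the numerical solution by $e^{Lh}$, $e^{-Lh}$, and $e^{Lh}$. The same is true for the adjoint step. Both schemes therefore give $Y_k=e^{Lt_k}E_1$, and

$$\|Y_k-A(t_k)\|=e^{Lt_k}\delta+\varphi(t_k)\,\varepsilon\qquad\text{for } t_k\le T.$$

Letting $h=T/k\to0$, once with $\varepsilon=0$ and once with $\delta=0$, proves the claim.
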